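# GLOBAL DYNAMICAL SOLVERS THAT CONVERGE TO LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an explicit deterministic dynamical system for a nonlinear programming problem that satisfies the linear independence constraint qualification and has no infeasible critical points of the constraint violation. The system has two auxiliary states and an open-loop dither which depends only on the number of variables. We show that: (a) its equilibria correspond exactly to the Karush-Kuhn-Tucker points, (b) it preserves feasibility, (c) every local minimum which is an isolated Karush-Kuhn-Tucker point is asymptotically stable, and (d) for every such problem with real-analytic data, almost every bounded solution, feasible or not, converges to a connected set of local minima. No strict saddle property, strict complementarity or genericity of the data is assumed, so saddle points of every order of degeneracy are avoided. For data that are merely smooth, almost every bounded solution converges to a connected component of a sublevel set on which the objective is constant. The proof combines Liouville's formula with an estimate for a random walk on the levels of an energy function.

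## 1. Introduction

A dynamical solver for a Nonlinear Programming (NLP) problem is a differential equation whose solutions approach solutions of the problem. Karafyllis and Krstic [11] constructed solvers that meet six requirements.

Property 1: The vector field is globally defined and locally Lipschitz.

Property 2: The equilibria are the Karush-Kuhn-Tucker (KKT) points.

Property 3: The vector field is given by formulas in the data of the problem.

Property 4: Solutions approach the KKT set, and strict local minima that are isolated in this set are asymptotically stable.

Property 5: Feasibility is preserved.

Property 6: No convexity is required.

The safe gradient flow of Allibhoy and Cortés [2] has similar guarantees. However, a KKT point need not be a minimum, and one would like the following property as well.

Property 7: Almost every solution converges to local minima.

Property 7 is known under nondegeneracy assumptions. Gradient methods with noise or with a random initial point avoid *strict* saddles, at which the Hessian has a negative eigenvalue [12,16]. A recent deterministic flow designed for this purpose is given in [13], and third-order saddles are treated in [3]. Without such assumptions Property 7 fails for these methods. The gradient flow of $x^4/4+x^3/3$ sends a half-line to an inflection point. Stochastic approximations can converge to points of this kind with positive probability [17]. Under inequality constraints, projected gradient descent can be trapped from a set of positive measure even when the objective is quadratic [15]. Annealing [9] and direct search with a covering step [4] do escape from degenerate saddles, but they rely on injected noise and on function values at distant trial points, respectively.

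We show that Property 7 can be achieved without any nondegeneracy, by a deterministic differential equation that evaluates the data only at its current point. For the unconstrained minimization of $\theta$, the equation is

$$\dot x=-(\nabla\theta(x))'+y_1\bar u(t),\qquad \dot y_1=-y_1-\nabla\theta(x)\bar u(t)-u_0(t)y_2,\qquad \dot y_2=-y_2+u_0(t)y_1. \tag{1.1}$$

Here $u=(u_0,\bar u)$ is one explicit signal with values in $\mathbb R^{1+n}$, the same for all problems in $n$ variables. For every real-analytic $\theta$ with compact sublevel sets, almost every solution of (1.1) converges to a connected set of local minima.

The dither preserves both volume and the energy $\theta(x)+|y|^2/2$. The remaining terms contract volume only exponentially, so almost no solution can approach a pass of $\theta$ much faster than exponentially. This gives the dither time to spread the state over its energy level. If lower ground can be reached, the state spends a fixed fraction of its time there and loses energy at a fixed rate, which cannot continue forever.

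The contribution has three parts:

1) We give a family of solvers, indexed by the dither, for problems with equality and inequality constraints (Theorem 3.3).
2) We prove a spreading estimate on energy levels which needs no information about the critical points (Proposition 4.1).
3) We obtain Property 7 for one explicit dither (Theorem 5.2), and for a much cheaper random dither (Theorem 5.4).

Compared with [11], something is given up. The solver is time-varying, and its dither grows very rapidly. For the exceptional null set of solutions, we prove convergence to the KKT set only in the sense that the total time spent outside each neighborhood of it is finite. For infeasible initial points, boundedness is proved when the constraint violation has bounded sublevel sets. Auxiliary states are used, but Example 6.1 shows that they cannot be avoided in general.

Several ideas are borrowed. The drift is a variant of the vector field in [11], and its analysis follows the two-function argument given there. Auxiliary variables that store energy or correct a divergence are familiar from [7,10]. Exploring a level and then lowering it is the principle of nested sampling [18], and fast conservative noise combined with a slow drift is studied in [8]. Inputs that retrace their own path come from Coron's return method [6]. Replacing a random walk by one universal sequence is in the spirit of [1].

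Section 2 describes the problem and Section 3 constructs the vector fields. Section 4 contains the spreading estimate, and Section 5 contains the dither and the main results. Examples and concluding remarks are given in Sections 6 and 7. Three auxiliary lemmas are proved in the Appendix.

*Notation.*

* A prime denotes transposition, gradients are row vectors, and $|\cdot|$ is the Euclidean norm.
* We write $a^+=\max(a,0)$ and $a^-=\min(a,0)$. These operations and all vector inequalities are componentwise.
* The letters $c,C$ denote positive constants that may change from line to line. They never depend on the time $t$ or on the integer $k$.
* An empty product and the determinant of an empty matrix equal $1$.

## 2. Problem Description

Consider the problem

$$\min\{\theta(x):x\in S\},\qquad S=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le 0\}, \tag{2.1}$$

where $\theta\in C^2(\mathbb R^n;\mathbb R)$, $g\in C^2(\mathbb R^n;\mathbb R^q)$, $h\in C^3(\mathbb R^n;\mathbb R^m)$, $q\ge0$ and $0\le m<n$. Let $A(x)$ be the Jacobian matrix of $h$, and let $J(x)$ be that of $(h,g)$. Define

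$$r(x)=(h(x),g(x)^+)\in\mathbb R^{m+q},\qquad V(x)=\tfrac12|r(x)|^2,$$

so that $\nabla V=r'J$. The following assumptions are in force throughout.

**(A1)** *$S$ is non-empty, and $\{x:V(x)\le a,\ \theta(x)\le z\}$ is compact for all $a,z\in\mathbb R$.*

**(A2)** *At every point of $S$, the gradients of the $h_i$ and of the active $g_j$ are linearly independent.*

**(A3)** *If $\nabla V(x)=0$, then $x\in S$.*

Assumptions (A2) and (A3) are those of [11], and (A1) is the compactness assumption of [11] stated for all levels. The KKT set $\Phi$ consists of the points $x\in S$ for which some $\zeta\in\mathbb R^m\times\mathbb R^q_+$ satisfies $(\nabla\theta(x))'+J(x)'\zeta=0$ and $\zeta_{m+j}g_j(x)=0$ for all $j$. By (A2), every local minimum belongs to $\Phi$.

**Definition 2.1:** *A set $\Gamma\subseteq S$ is a regional minimum if, for some $z$, it is a connected component of $\{x\in S:\theta(x)\le z\}$ and $\theta=z$ on $\Gamma$.*

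Thus lower values cannot be reached from a regional minimum without climbing. The next lemma is proved in the Appendix.

**Lemma 2.2:** *Every regional minimum $\Gamma$ is contained in $\Phi$. Every point of $\Gamma$ is a local minimum of (2.1) in each of the following cases:*

*(a) $\theta,h,g$ are real-analytic;*

*(b) $\theta$ takes finitely many values on the KKT points of some neighborhood of $\Gamma$.*

Our aim is a solver for which almost every solution converges to a regional minimum.

## 3. Feedback Construction

We begin with the drift. Define

$$D=\operatorname{diag}(0_m,-g^-),\qquad Q=JJ'+D,\qquad \Delta=\det Q .$$

Since $a'Qa=|J'a|^2+a'Da$, we have $\Delta\ge0$ everywhere, and (A2) gives $\Delta>0$ on $S$. Hence

$$\lambda=\min\Big\{1,\Big(\frac{3\Delta}{\Delta+V}-1\Big)^+\Big\}$$

is locally Lipschitz on $\mathbb R^n$. It equals $1$ near $S$ and vanishes near $\{\Delta=0\}$. Where $\Delta>0$, put

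$$M=J'Q^{-1},\qquad w=M'(\nabla\theta)',\qquad w_+=(0_m,w_{m+1}^+,\dots,w_{m+q}^+).$$

With $e=(0_m,1,\dots,1)$, define

$$F=-\lambda\big((\nabla\theta)'-J'w+Mw_+\big),\qquad Z=-\frac{\lambda Me}{2+2|w'e|},\qquad N=-\lambda Mr-(1-\lambda)J'r. \tag{3.1}$$

Terms with the factor $\lambda$ are set to zero where $\Delta=0$. The field $F$ decreases the objective, $Z$ points to the inside of the inequality constraints, and $N$ restores feasibility. The following lemma is proved in the Appendix.

**Lemma 3.1:** *The fields $F,Z,N$ are locally Lipschitz on $\mathbb R^n$ and have the following properties.*

*(a) $\nabla\theta F\le0$ and $\nabla\theta Z\le 1/2$. For $x\in S$, the conditions $\nabla\theta(x)F(x)=0$, $F(x)=0$ and $x\in\Phi$ are equivalent.*

*(b) $AF=AZ=0$, $\nabla VF\le0$, $\nabla VZ\le0$ and $\nabla VN=-\lambda|r|^2-(1-\lambda)|\nabla V|^2$.*

*(c) On each compact subset of $\{\lambda=1\}$ we have $AN=-h$, $|N|\le C|r|$ and*

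$$\nabla g_jF\le C|g_j^-|,\qquad \nabla g_jZ\le -c+C|g_j^-|,\qquad \nabla g_jN\le -g_j^++C|g_j^-| .$$

We next add a state $y\in\mathbb R^2$, write $\xi=(x,y)$, and define the energy

$$H(\xi)=\theta(x)+\tfrac12|y|^2 .$$

Let $G_1,\dots,G_n$ be the columns of the $C^2$ matrix function

$$\Big(\prod_{j=1}^q (g_j^-)^4\Big)\big(\det(AA')I_n-A'\operatorname{adj}(AA')A\big). \tag{3.2}$$

The second factor is taken from [11]. Where $A$ has full rank, it is $\det(AA')$ times the orthogonal projector onto $\ker A$. Define vector fields on $\mathbb R^{n+2}$ by

$$X_0=(0,\,-y_2,\,y_1),\qquad X_i=\big(y_1G_i,\ -\nabla\theta\,G_i+y_2^2\operatorname{div}G_i,\ -y_1y_2\operatorname{div}G_i\big),\quad 1\le i\le n. \tag{3.3}$$

**Lemma 3.2:** *The fields $X_0,\dots,X_n$ are $C^1$ and complete. Their flows preserve $r$, $H$, the set $\{g<0\}$ and Lebesgue measure. They all vanish on $\Phi\times\{0\}$, and $X_1,\dots,X_n$ vanish wherever some $g_j\ge0$.*

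**Proof:** Direct computation gives $\nabla H\,X_i=0$ and $\operatorname{div}X_i=0$. Also $AG_i=0$. Where some $g_j\ge0$, both $G_i$ and $\operatorname{div}G_i$ vanish. This proves the last assertion and the invariance of $r$ and of $\{g<0\}$. Completeness follows from (A1). At a KKT point, either some constraint $g_j$ is active or $\nabla\theta$ lies in the row space of $A$. In both cases $\nabla\theta\,G_i=0$. ◁

The solver is the system

$$\dot\xi=\big(F(x)+|y|^2Z(x)+tN(x),\ -y\big)+\sum_{i=0}^n u_i(t)X_i(\xi),\qquad t\ge0. \tag{3.4}$$

For $m=q=0$ it reduces to (1.1). Its basic properties do not depend on the dither.

**Theorem 3.3:** *For every piecewise continuous $u$, the following properties hold for (3.4).*

*i) $V$ is non-increasing along solutions. The set $S\times\mathbb R^2$ is positively invariant, and $H$ is non-increasing on it.*

*ii) If $x(\cdot)$ is bounded on its maximal interval of existence, then the solution is defined for all $t\ge0$ and is bounded. This is the case if $x(0)\in S$ or if $\{V\le V(x(0))\}$ is bounded.*

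*iii) Along every bounded solution, $|r(x(t))|\le Ce^{-t^2/2}$, the function $H+C|r|$ is eventually non-increasing, $H$ converges, and $\int_0^\infty|y|^2dt<\infty$. The total time spent outside any neighborhood of $\Phi\times\{0\}$ is finite.*

*iv) The constant solutions are exactly the points of $\Phi\times\{0\}$.*

*v) If $x^*$ is a strict local minimum and an isolated point of $\Phi$, then $(x^*,0)$ is locally asymptotically stable.*

**Proof:** Lemmas 3.1 and 3.2 give

$$\dot V\le-t\big(\lambda|r|^2+(1-\lambda)|\nabla V|^2\big),\qquad \dot H\le\nabla\theta F-\tfrac12|y|^2+t\,\nabla\theta N. \tag{3.5}$$

Since $N=0$ on $S$, property i) follows. Together with (A1), it gives the last sentence of ii).

Suppose that $x(\cdot)$ is bounded. Then $\dot H\le Ct$, so $y$ does not blow up in finite time. By (A3), the bracket in (3.5) is positive off $S$, and therefore $V\to0$. Hence eventually $\lambda=1$, $\frac{d}{dt}|r|\le-t|r|$ and

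$$\frac{d}{dt}\big(H+C|r|\big)\le\nabla\theta F-\tfrac12|y|^2\le0. \tag{3.6}$$

Consequently $y$ is bounded, $H$ converges, and $|\nabla\theta F|+|y|^2$ is integrable. By compactness and Lemma 3.1(a), this integrand has a positive lower bound at all large times at which the solution is outside a given neighborhood of $\Phi\times\{0\}$. This proves ii) and iii).

A constant solution lies in $\Phi\times\{0\}$ by iii). The converse follows from Lemmas 3.1 and 3.2.

For v), inequality (3.6) holds near $(x^*,0)$. There the continuous function $\max\{|r|,\ H-\theta(x^*)+C|r|\}$ is non-increasing along solutions, vanishes at $(x^*,0)$, and is positive elsewhere. This proves stability. By iii), nearby solutions have $(x^*,0)$ as a limit point, so this function tends to zero along them. ◁

## 4. Spreading over Energy Levels

Let $\psi_i^s$ be the flow of $X_i$. A *word* of length $\ell$ is a sequence $\alpha=((i_1,s_1),\dots,(i_\ell,s_\ell))$ with $i_j\in\{0,\dots,n\}$ and $s_j\in[-1,1]$. It acts by

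$$\alpha\xi=\psi_{i_\ell}^{s_\ell}\circ\dots\circ\psi_{i_1}^{s_1}(\xi).$$

Define the Markov operator

$$(P\varphi)(\xi)=\frac1{2(n+1)}\sum_{i=0}^n\int_{-1}^1\varphi(\psi_i^s\xi)\,ds .$$

Then $P^\ell\varphi(\xi)$ is the mean of $\varphi(\alpha\xi)$ over uniformly distributed words of length $\ell$. We write $P^\ell(\xi,\cdot)$ for the transition probability, and we set $\chi(\xi)=|y|^2$.

Fix $z_0\in\mathbb R$, $\eta>0$, and a point $p\in S$ with $g(p)<0$. By (A1) and (A2), there is $\varepsilon_0>0$ such that $\lambda=1$ on a neighborhood of the compact set $\{|r|\le\varepsilon_0,\ \theta\le z_0+1\}$. All computations in this section take place over this set, on which $Q$ and $AA'$ are uniformly positive definite.

Let $\sigma$ be surface measure on $\Sigma_v=\{h=v\}$, and let

$$d\nu_v=\frac{d\sigma\,dy}{\sqrt{\det AA'}}\quad\text{on }\Sigma_v\times\mathbb R^2 .$$

By the coarea formula, Lebesgue measure is $\int\nu_v\,dv$. If $m=0$, there is a single fiber and $\nu_v$ is Lebesgue measure.

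For integers $k\ge2$, put

$$\varepsilon_k=e^{-k^2/3},\qquad \delta_k=e^{-k\sqrt{\log k}} .$$

For each fixed $a>0$ we have

$$\varepsilon_k=o(\delta_k^a),\qquad \delta_k^{-a}=o(k!),\qquad \sum_k e^{ak}\delta_k<\infty. \tag{4.1}$$

Let $\Lambda_k(x)$ be the infimum of the levels $z$ for which $x$ and $p$ lie in one connected component of $\{|r|\le\varepsilon_k,\ \theta\le z\}$, with $\inf\emptyset=+\infty$. A decreasing intersection of compact connected sets is connected. Hence $\{\Lambda_k\le z\}$ is exactly the component of $p$ at level $z$, and $\Lambda_k$ is lower semicontinuous. Define

$$O_k=\{\xi:\ g(x)<0,\ \ \theta(p)+2\eta\le H(\xi)\le z_0,\ \ \Lambda_k(x)\le H(\xi)+\varepsilon_k\}. \tag{4.2}$$

Up to the tolerance $\varepsilon_k$, these states have enough energy to reach the lower point $p$.

**Proposition 4.1:** *There are $\gamma,C>0$ such that, for all large $k$ and all $|v|\le\varepsilon_k$, the set*

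$$E_k=\{\xi\in O_k:\ P^{k!}\chi(\xi)<\gamma\}$$

*satisfies $\nu_v(E_k)\le C\delta_k$.*

For the proof, fix a small $v$ and $z\in[\theta(p)+2\eta,z_0]$. Let $L$ be the set of regular points of the map $(h,H)$ in $\{h=v,\ g<0,\ H=z\}$. It is a manifold of dimension $d=n-m+1\ge2$, and it contains all points of this level with $y\ne0$. By Lemma 3.2, the flows $\psi_i^s$ preserve $L$ and its coarea (Liouville) measure $\mu=\mu_{v,z}$.

The subset $\{y=0\}$ has codimension two in $L$. If $\vartheta$ is the polar angle of $y$, then

$$d\mu=\frac{d\sigma\,d\vartheta}{\sqrt{\det AA'}}=\frac{d\sigma\,dy_2}{|y_1|\sqrt{\det AA'}},\qquad d\nu_v=d\mu_{v,z}\,dz. \tag{4.3}$$

In particular, $\mu(L)\le C$ uniformly in $v$ and $z$, however degenerate $\theta$ may be. This bound is one reason for using two auxiliary states.

Call $\xi\in L$ *$\beta$-regular* if $y_1\ge\beta$ and $g_j(x)\le-\beta$ for all $j$. A point of $L\cap\{y_1>0\}$ is determined by $(x,y_2)$. We measure distances on this set in these coordinates and denote its balls by $\mathbb B(\xi,\rho)$. The next lemma is proved in the Appendix.

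**Lemma 4.2:** *There is an exponent $a\ge3$ such that the following holds for all small $\beta$, with $\rho=\beta^a$, uniformly in $v$ and $z$. If $\xi$ is $\beta$-regular, then all points of $\mathbb B(\xi,\rho)$ are $\beta/2$-regular. If $\xi$ is $\beta/2$-regular, then*

$$\mu(\mathbb B(\xi,\rho/3))\ge c\rho^d,\qquad P^d(\xi,E)\ge c\beta\,\mu(E)\quad\text{for all Borel }E\subseteq\mathbb B(\xi,\rho).$$

**Proof of Proposition 4.1:** Write $\ell=k!$, $\delta=\delta_k$, $\beta=\delta^2$ and $\rho=\beta^a$. Use the submersion theorem to choose a compact neighborhood $W$ of $p$ such that:

* $g<0$ and $\theta\le\theta(p)+\eta$ on $W$;
* for all small $v$, the set $W\cap\Sigma_v$ is connected and has surface measure at least $c$.

The set

$$T=\{\xi\in L:\ x\in W,\ y_1\ge|y|/2\}$$

is connected, $\mu(T)\ge c$, and $\chi\ge2\eta$ on $T$. Fix $\gamma_0>0$ with $\mu(T)/\mu(L)\ge2\gamma_0$ for all $v,z$. For large $k$, all points of $T$ are $\beta$-regular. Let $\mathcal C$ be the connected component of the set of $\beta$-regular points that contains $T$.

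*Step 1: an estimate on $\mathcal C$.* The operator $P$ is self-adjoint on $L^2(\mu)$. By Stone's theorem, it is an average of the functions $\sin s/s$ of self-adjoint operators. Its spectrum therefore lies in $[-1/2,1]$, where $s^{2\ell}(1-s^d)\le d/\ell$. Put

$$U=P^\ell 1_T,\qquad \mathcal E(\xi)=\int|U(\tilde\xi)-U(\xi)|^2P^d(\xi,d\tilde\xi).$$

Then

$$\int_L\mathcal E\,d\mu=2\langle U,(I-P^d)U\rangle\le C/\ell. \tag{4.4}$$

For $\xi\in\mathcal C$, let $\bar U(\xi)$ be the $\mu$-mean of $U$ over $\mathbb B(\xi,\rho/3)$. Jensen's inequality and Lemma 4.2 give $|U-\bar U|^2\le C\rho^{-d-1}\mathcal E$ on $\mathcal C$.

If $\xi_1,\xi_2\in\mathcal C$ are at distance at most $\rho/3$, any point of one averaging ball is within $\rho$ of any point of the other. The same two tools give

$$|\bar U(\xi_1)-\bar U(\xi_2)|^2\le C\rho^{-2d-1}\int_L\mathcal E\,d\mu .$$

Since $\mathcal C$ is connected, any two of its points are joined by a chain in $\mathcal C$ with steps of length at most $\rho/3$. In a shortest chain, non-consecutive points are more than $\rho/3$ apart. Such a chain therefore has at most $C\rho^{-n-1}$ points. By (4.1) and (4.4), for large $k$,

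$$\int_{\mathcal C}|U-\bar U|^2d\mu\le\beta,\qquad \sup_{\mathcal C}\bar U-\inf_{\mathcal C}\bar U\le\beta. \tag{4.5}$$

Since $\ell$ is even, the Cauchy-Schwarz inequality gives

$$\int_TU\,d\mu=\|P^{\ell/2}1_T\|^2\ge\frac{\mu(T)^2}{\mu(L)}\ge2\gamma_0\,\mu(T).$$

Together with (4.5), this implies $\bar U\ge2\gamma_0-C\sqrt\beta$ on $\mathcal C$. Chebyshev's inequality yields $\mu(\mathcal C\cap\{U<\gamma_0\})\le C\beta$. Set $\gamma=2\eta\gamma_0$. Since $P^\ell\chi\ge2\eta U$ on $L$, we obtain

$$\mu(\mathcal C\cap E_k)\le C\beta. \tag{4.6}$$

*Step 2: removal of small sets.* Remove from $O_k\cap\{h=v\}$ the points at which

$$\max_j g_j(x)>-\delta,\qquad\text{or}\qquad |y_1|<\delta,\qquad\text{or}\qquad H(\xi)<\Lambda_k(x)+\delta .$$

Each of these three sets has $\nu_v$-measure at most $C\delta$. For the first, (A2) makes $(h,g_j)$ a submersion, uniformly near the relevant points. For the second, the bound is immediate. For the third, fix $x$. By (4.2), $|y|^2/2$ is confined to an interval of length $\delta+\varepsilon_k$, so $y$ lies in a set of area at most $2\pi(\delta+\varepsilon_k)$.

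*Step 3: the remaining points.* Let $\xi=(x,y)$ be a remaining point with $y_1\ge\delta$, and put $z=H(\xi)$. We show that $\xi$ belongs to the set $\mathcal C$ of its level.

The points $x$ and $p$ lie in a compact connected set $\Xi\subseteq\{|r|\le\varepsilon_k,\ \theta\le z-\delta\}$. From each $\tilde x\in\Xi$, follow for unit time the field

$$-M(\cdot)\,\big(h(\tilde x)-v,\ 4\beta,\dots,4\beta\big).$$

The endpoint depends continuously on $\tilde x$, and the displacement is at most $C\beta$. Since $JM=I-DQ^{-1}$, the endpoint lies in $\Sigma_v$. By the same identity, the derivative of $g_j$ along the path is at most $-4\beta+C\beta|g_j^-|$. This is at most $-2\beta$ whenever $g_j\ge-\delta$. As $g_j(\tilde x)\le\varepsilon_k\le\beta$, the endpoint satisfies $g_j\le-\beta$ for all $j$. The path starting at $x$ itself stays in $\Sigma_v$ and satisfies these inequalities throughout.

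This path and the set of all endpoints form a connected subset of $\Sigma_v$ on which $\max_j g_j\le-\beta$ and $\theta\le z-\delta/2$. It contains $x$. It also contains a point within $C\beta$ of $p$, which lies in $W$.

Lift this set to $L$ by taking $y=(\sqrt{2(z-\theta)},0)$, and add the short circular arc from $\xi$ to $(x,|y|,0)$. The result is a connected set of $\beta$-regular points which contains $\xi$ and meets $T$. Hence $\xi\in\mathcal C$.

Integrating (4.6) in $z$ bounds the $\nu_v$-measure of the remaining points of $E_k$ with $y_1\ge\delta$ by $C\beta$. Points with $y_1\le-\delta$ are treated identically, with $-y_1$ in place of $y_1$ in the definitions of $T$ and of regularity. ◁

## 5. Construction of the Dynamical NLP Solver

To *play* a word $\alpha$ of length $\ell$ on a time interval $I$, divide $I$ into $\ell$ equal parts. On the $j$-th part, set $u_{i_j}=s_j\ell/|I|$ and set the other components of $u$ to zero. In the absence of drift, this input takes $\xi$ to $\alpha\xi$. The inverse word $\alpha^{-1}$ is obtained by reversing the order of the letters and the signs of the $s_j$.

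**The dither.** Set $u=0$ on $[0,2)$. For $k\ge2$, let

$$\ell_k=k!,\qquad R_k=2^{k\ell_k}.$$

Let $\mathcal W_k$ be the finite set of words of length $\ell_k$ in which every $s_j$ is a multiple of $1/R_k$ in $(-1,1]$.

Divide $[k,k+1)$ into $R_k$ equal *rounds*. Divide each round into equal *slots*, one for each $\alpha\in\mathcal W_k$, in lexicographic order. In the slot of $\alpha$, play $\alpha$ on the first third, set $u=0$ on the middle third, and play $\alpha^{-1}$ on the last third.

This signal depends only on $n$. Each rectangular pulse may be replaced by a smooth pulse of the same sign and integral without affecting the proofs.

**Lemma 5.1:** *Let $t_{k,1},\dots,t_{k,R_k}$ be the initial times of the rounds in $[k,k+1)$. Every bounded solution of (3.4) satisfies*

$$\int_k^{k+1}|y|^2dt\ \ge\ \frac1{3R_k}\sum_{j=1}^{R_k}P^{k!}\chi(\xi(t_{k,j}))-o(1)\qquad(k\to\infty).$$

**Proof:** The solution stays in a compact set $\{V\le a,\ H\le z\}$, which is invariant under all $\psi_i^s$. Let $\kappa$ be a Lipschitz constant of the $X_i$ on this set. For $t\in[k,k+1]$, the drift is bounded there by $Ck$. Write $\ell=\ell_k$ and $R=R_k$.

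In a slot of length $\tau$ we have $\int|u|\le2\ell$. By Gronwall's inequality, the solution stays within $Ck\tau e^{2\kappa\ell}$ of the driftless solution that starts the slot at the same point. The driftless solution returns to that point at the end of the slot.

Consider a round that starts at $\xi^*$. Adding the errors shows that all its slots start within $Cke^{2\kappa\ell}/R$ of $\xi^*$. Hence, on the middle third of the slot of $\alpha$,

$$|\xi(t)-\alpha\xi^*|\le Cke^{3\kappa\ell}/R=o(1).$$

Rounding up the $s_j$ of a uniformly distributed word gives a uniformly distributed element of $\mathcal W_k$. It changes $\alpha\xi^*$ by at most $C\ell e^{\kappa\ell}/R=o(1)$. Therefore the mean of $|y|^2$ over the middle thirds of the round is $P^\ell\chi(\xi^*)+o(1)$, uniformly over the rounds. Summing over the rounds proves the lemma. ◁

We can now state the main result.

**Theorem 5.2:** *Suppose that (A1), (A2), (A3) hold, and let $u$ be the dither defined above. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{n+2}$, whose intersection with $S\times\mathbb R^2$ also has zero $(n-m+2)$-dimensional measure, with the following property. For every bounded solution of (3.4) with $\xi(0)\notin\mathcal N$, there is a regional minimum $\Gamma$ such that*

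$$\operatorname{dist}(x(t),\Gamma)\to0,\qquad y(t)\to0\qquad(t\to\infty).$$

*If the data are real-analytic, or if $\theta(\Phi)$ is finite, then every point of $\Gamma$ is a local minimum of (2.1).*

By Theorem 3.3, all feasible solutions are bounded, and all solutions are bounded if $V$ has bounded sublevel sets.

**Proof:** Consider a bounded solution and let $z_\infty=\lim H(\xi(t))$. The set of limit points of $x(t)$ is non-empty, compact and connected, and it lies in $\{x\in S:\theta(x)\le z_\infty\}$. Let $\Gamma$ be the component of the latter set that contains it.

If $\theta=z_\infty$ on $\Gamma$, then $\Gamma$ is a regional minimum and $\theta(x(t))\to z_\infty$, so $y(t)\to0$. Otherwise call the solution *exceptional*. In view of Lemma 2.2, it suffices to prove that the initial points of exceptional solutions form a null set. We first treat Lebesgue measure.

*Step 1: entrance into $\{g<0\}$.* The solution maps of (3.4) are locally bi-Lipschitz. After discarding a null set, we may therefore assume that $y(t)\ne0$ at all integer times. Choose an integer $t_1$ after which $\lambda=1$ along the solution.

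For $t\ge t_1$, Lemma 3.1(c) and (3.2) give $\dot g_j\le C(1+t+|u(t)|)|g_j|$ whenever $g_j<0$. Thus a negative $g_j$ remains negative.

Suppose that $g_j\ge0$ for all $t\ge t_1$. Then $X_1,\dots,X_n$ vanish along the solution, so $|y(t)|=|y(t_1)|e^{t_1-t}$. Lemma 3.1(c) gives

$$\frac{d}{dt}\big(e^{t^2/2}g_j\big)\le-c\,e^{t^2/2}|y|^2 .$$

The right-hand side tends to $-\infty$, which contradicts $g_j\ge0$. Hence $g(x(t))<0$ for all large $t$.

*Step 2: a countable decomposition.* For an exceptional solution, $\Gamma$ contains a point with $\theta<z_\infty$. Following $Z$ for a short time produces a point of $\Gamma$ with $\theta<z_\infty$ and $g<0$. Near this point $S$ is a manifold, so $\Gamma$ contains a relative neighborhood of it. We can thus choose $p\in\Gamma$, with $\theta(p)<z_\infty$, from a fixed countable dense subset of $S\cap\{g<0\}$. Choose rationals $\eta>0$ and $z_0$ with $\theta(p)+2\eta<z_\infty<z_0$.

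Let $t\in[k,k+1]$ with $k$ large. The union of $\Gamma$ and the closure of $x([t,\infty))$ is connected and contains both $x(t)$ and $p$. By Theorem 3.3 iii), we have $|r|\le\varepsilon_k$ and $\theta\le H(\xi(t))+\varepsilon_k$ on this union. Consequently, for some integer $k_0$,

$$\xi(t)\in O_k\qquad\text{for all }k\ge k_0\text{ and }t\in[k,k+1]. \tag{5.1}$$

We may require $\varepsilon_{k_0}\le\varepsilon_0$. There are countably many choices of $(p,\eta,z_0,k_0)$. Fix one, and let $B$ be the set of states at time $k_0$ whose forward solutions exist for all time and satisfy (5.1). This is a bounded Borel set, and all these solutions are bounded. It suffices to prove $\operatorname{vol}(B)=0$.

*Step 3: the volume estimate.* Along solutions from $B$ we have $\dot h=-th$. Hence $|h(x(t))|\le Ce^{-t^2/2}$, uniformly on $B$.

Near these solutions $N=-M_1h$, where $M_1$ consists of the first $m$ columns of $M$. Since $AM_1=I_m$,

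$$\operatorname{div}N=-\operatorname{tr}(M_1A)+O(|h|)=-m+O(|h|).$$

The other drift terms are Lipschitz and the $X_i$ are divergence-free. So the divergence of (3.4) is at least $-C-mt$ almost everywhere along these solutions, *whatever the size of $u$*. Liouville's formula, which is valid for Lipschitz fields, gives for every Borel set $E$

$$\operatorname{vol}\{\xi(k_0)\in B:\xi(t)\in E\}\le Ce^{Ct+mt^2/2}\operatorname{vol}\big(E\cap\{|h|\le Ce^{-t^2/2}\}\big).$$

Take $E=E_k$ and $t\in[k,k+1]$. Integrating Proposition 4.1 over $|v|\le Ce^{-t^2/2}$ bounds the last volume by $Ce^{-mt^2/2}\delta_k$. Therefore, for large $k$,

$$\operatorname{vol}\{\xi(k_0)\in B:\xi(t)\in E_k\}\le Ce^{Ck}\delta_k,\qquad t\in[k,k+1]. \tag{5.2}$$

*Step 4: conclusion.* For a point of $B$, let $f_k$ be the fraction of the rounds in $[k,k+1)$ that start in $E_k$. By (5.1) and Lemma 5.1,

$$\int_k^{k+1}|y|^2dt\ge\frac\gamma3(1-f_k)-o(1).$$

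The left-hand side tends to zero by Theorem 3.3 iii). Hence $f_k\to1$ at every point of $B$. On the other hand, (5.2) and (4.1) give $\int_Bf_k\to0$. Fatou's lemma yields $\operatorname{vol}(B)=0$.

For feasible initial points, repeat the argument on $\Sigma_0\times\mathbb R^2$ with the measure $\nu_0$. In Step 1, take $t_1=0$ and discard $\{y(0)=0\}$. In Step 3, $N=0$, the $X_i$ preserve $\nu_0$, and the drift is Lipschitz and tangent to $\Sigma_0\times\mathbb R^2$. The divergence with respect to $\nu_0$ is therefore bounded, and Proposition 4.1 with $v=0$ gives (5.2) for $\nu_0$. Step 4 is unchanged. ◁

**Corollary 5.3:** *Under the assumptions of Theorem 5.2, let $x^*$ be an isolated KKT point. The set of initial states for which $x(t)\to x^*$ has positive Lebesgue measure if and only if $x^*$ is a local minimum.*

**Proof:** If the set has positive measure, then $x^*$ lies in a regional minimum. This regional minimum is a connected subset of $\Phi$, so it equals $\{x^*\}$, and Lemma 2.2(b) applies. Conversely, a local minimum that is isolated in $\Phi$ is strict, and Theorem 3.3 v) applies. ◁

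If randomness is allowed, one word per unit of time is enough.

**Theorem 5.4:** *Let $\alpha_2,\alpha_3,\dots$ be independent, with $\alpha_k$ uniformly distributed among the words of length $k!$. Play $\alpha_k$ on $[k,k+1/R_k)$, and set $u=0$ at all other times, so that $\int_k^{k+1}|u|\,dt\le k!$. For each problem satisfying (A1), (A2), (A3), the conclusion of Theorem 5.2 holds with probability one.*

**Proof:** Steps 1–3 above hold for every dither. Fix $(p,\eta,z_0,k_0)$. By (5.2), (4.1), the Borel-Cantelli lemma and Fubini's theorem, almost every pair of initial state and dither that satisfies (5.1) also satisfies $\xi(k)\in O_k\setminus E_k$ for all large $k$.

Fix the initial state. The function $\chi$ is bounded on the energy levels that meet $O_k$, uniformly in large $k$. Hence, whenever $\xi(k)\in O_k\setminus E_k$, the event $\chi(\alpha_k\xi(k))\ge\gamma/2$ has conditional probability at least $c$ given the earlier words. By Lévy's conditional Borel-Cantelli lemma, this event occurs infinitely often for almost every pair satisfying (5.1).

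Gronwall's inequality gives $\xi(k+1/R_k)=\alpha_k\xi(k)+o(1)$, and $\dot y=-y$ on the rest of $[k,k+1]$. Therefore $\int_0^\infty|y|^2dt=\infty$ for these pairs, contrary to Theorem 3.3 iii). So (5.1) holds only on a null set of pairs, and Fubini's theorem completes the proof. The feasible case is identical. ◁

## 6. Examples

**Example 6.1:** Let $\theta(x)=x^4/4+x^3/3$ on $\mathbb R$. The critical points are the minimum $-1$ and the inflection point $0$. For any scalar solver with Properties 1 and 2, autonomous or not, solutions with $x(0)>0$ cannot cross the equilibrium $0$. Hence Property 7 is impossible without an auxiliary state. By Theorem 5.2, almost every solution of (1.1) converges to $(-1,0,0)$. ◁

**Example 6.2:** For an integer $j\ge2$, let

$$\theta(x)=(x_2-x_1^2)^2+x_1^{2j+1}+x_1^{2j+2}.$$

The origin is a strict local minimum along every line through it. Up to order $2j$, its Taylor expansion agrees with that of a function having a strict minimum there. Nevertheless, $\theta$ is negative in a thin cusp along the left half of the parabola $x_2=x_1^2$. For the gradient flow the origin is a saddle-node, and it attracts an open set.

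The only other critical point is the global minimum, which lies on the parabola at $x_1=-(2j+1)/(2j+2)$. For almost every solution of (1.1), $x(t)$ converges to this point, and the same dither works for all $j$. The convergence is eventually exponential in $t$, because the minimum is nondegenerate and $\dot H=-|\nabla\theta|^2-|y|^2$. ◁

**Example 6.3:** Minimize an arbitrary quadratic form over the box $[0,1]^n$, with $g(x)=(-x_1,\dots,-x_n,x_1-1,\dots,x_n-1)$. Assumptions (A1), (A2), (A3) hold, and all solutions of (3.4) are bounded. The origin is a KKT point whose multipliers all vanish. It is a local minimum exactly when the form is copositive, and deciding this is co-NP-complete [14]. For every form and almost every initial state, feasible or not, all limit points of $x(t)$ are local minima. ◁

## 7. Concluding Remarks

Degenerate saddle points do not prevent a deterministic solver based on local information from finding local minima. Two auxiliary states and one universal dither suffice for all real-analytic problems satisfying (A1), (A2), (A3). Feasibility is preserved, and the KKT points remain the only equilibria.

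The result is qualitative. The explicit dither is far too large for numerical use, and we do not know whether the input size $k!$ in Theorem 5.4 can be reduced substantially. It also remains open whether Property 7 can be combined with Properties 1–6 in an autonomous system, with auxiliary states, all of whose solutions converge to the KKT set.

## Appendix

**Proof of Lemma 3.1:** The fields are locally Lipschitz because $\lambda$ vanishes near $\{\Delta=0\}$. Where $\Delta>0$, we have $Qw=J(\nabla\theta)'$ and $JM=I-DQ^{-1}$. These identities give

$$\nabla\theta F=-\lambda\big(|(\nabla\theta)'-J'w|^2+w'Dw+|w_+|^2\big),\qquad \nabla\theta Z=-\frac{\lambda\,w'e}{2+2|w'e|},$$

$$JF=-\lambda\big(Dw+w_+-DQ^{-1}w_+\big),\qquad JZ=-\frac{\lambda(e-DQ^{-1}e)}{2+2|w'e|},\qquad JMr=r-DQ^{-1}r .$$

The first $m$ rows of $D$ vanish, its remaining diagonal entries are the $|g_j^-|$, and $r'D=0$. Statements (b) and (c), and the inequalities in (a), follow.

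Let $x\in S$. If $\nabla\theta F=0$, then $(\nabla\theta)'=J'w$, $Dw=0$ and $w_+=0$. Hence $F=0$, and $-w$ is a KKT multiplier. Conversely, if $\zeta$ is a KKT multiplier, then $D\zeta=0$ and $Q(-\zeta)=J(\nabla\theta)'$. Hence $w=-\zeta$ and $F=0$. ◁

**Proof of Lemma 2.2:** Let $\Gamma$ be a regional minimum at level $z$, and put $S_z=\{x\in S:\theta(x)\le z\}$. This set is compact. By Lemma 3.1, the flow of $F$ from a point of $\Gamma\setminus\Phi$ would give a path in $S_z$ to a value below $z$. This is impossible, so $\Gamma\subseteq\Phi$.

To prove the rest, it suffices to find a relatively open subset of $S_z$ which contains $\Gamma$ and on which $\theta=z$.

In case (a), $S_z$ is a compact semianalytic set, and such a set has finitely many connected components [5]. Hence $\Gamma$ itself is relatively open.

In case (b), choose a neighborhood of $\Gamma$ in which every KKT point has value $z$. A component of a compact metric space has arbitrarily small neighborhoods that are both open and closed. Choose such a neighborhood of $\Gamma$ in $S_z$, contained in the first one. A minimizer of $\theta$ over it is a local minimum of (2.1), hence a KKT point, and so has value $z$. Therefore $\theta=z$ on this neighborhood. ◁

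**Proof of Lemma 4.2:** Let $\xi=(x,y)$ be $\beta/2$-regular. By compactness, in a ball of fixed radius about $x$, the manifold $\Sigma_v$ is a graph over $\ker A(x)$ with Lipschitz constant at most $1$.

On $L$ we have $y_1^2=2(z-\theta(x))-y_2^2$. A change of size $\rho\le\beta^3$ in $(x,y_2)$ therefore changes $y_1^2$ and $g$ by $O(\beta^3)$. This proves the first assertion. It also shows that $\mathbb B(\xi,\rho)$ is a full ball of $\Sigma_v\times\mathbb R$, on which $y_1\ge\beta/4$. By (4.3), the density of $\mu$ with respect to $d\sigma\,dy_2$ lies between $c$ and $C/\beta$ on this ball. The lower bound for $\mu(\mathbb B(\xi,\rho/3))$ follows.

By the Cauchy-Binet formula, there are $d-1=n-m$ coordinate vectors whose projections onto $\ker A(x)$ span a parallelepiped of volume at least $c$. Let $i_1,\dots,i_{d-1}$ be their indices, and let $i_d=0$. For $s\in[-1,1]^d$, put

$$\xi(s)=\psi_{i_d}^{s_d}\circ\dots\circ\psi_{i_1}^{s_1}(\xi),\qquad \Psi(s)=\big(\Pi(x(s)-x),\ y_2(s)-y_2\big)\in\ker A(x)\times\mathbb R,$$

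where $\Pi$ is the orthogonal projector onto $\ker A(x)$.

The Jacobian matrix $\nabla\Psi(0)$ has columns $(y_1G_{i_j}(x),*)$ for $j<d$, and its last column is $(0,y_1)$. It is bounded, and by (3.2) its determinant has absolute value at least $c\beta^{b}$, where $b=(4q+1)d\ge2$. Hence $|\nabla\Psi(0)^{-1}|\le C\beta^{-b}$.

The derivative of $\psi_i^s$ with respect to the initial point is $I+O(|s|)$, and the $X_i$ are Lipschitz. Thus $|\nabla\Psi(s)-\nabla\Psi(0)|\le C|s|$. By the contraction mapping principle, the image under $\Psi$ of a ball $\{|s|\le c\beta^b\}$ contains a ball of radius $c\beta^{2b}$ about the origin.

For these $s$, the point $\xi(s)$ lies in $L\cap\{y_1>0\}$ and over the graph described above, where it is determined by $\Psi(s)$. Take $a=2b+1$. For small $\beta$, every point of $\mathbb B(\xi,\rho)$ then equals $\xi(s)$ for some $s\in[-1,1]^d$.

Finally, the map $s\mapsto(x(s),y_2(s))$ is Lipschitz with a uniform constant. For Borel $E\subseteq\mathbb B(\xi,\rho)$ we conclude that

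$$P^d(\xi,E)\ge\frac{\operatorname{vol}\{s\in[-1,1]^d:\xi(s)\in E\}}{(2n+2)^d}\ge c\int_Ed\sigma\,dy_2\ge c\beta\,\mu(E).$$

The proof is complete. ◁
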